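# How sparse must fixed effects be? Minimax rates in a short panel autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparsity of the fixed effects allows a short panel to be pooled without assuming full homogeneity. I determine how much sparsity is needed in the first-order panel autoregression with $n$ units, a fixed number $T\ge2$ of periods, no other regressors, and at most $s$ nonzero effects of arbitrary size. The errors are independent over units and periods. Their laws are unknown but common across units, with bounded fourth moments and variances bounded away from zero. The coefficient lies in $[-1,1]$ and the initial conditions are $O(\sqrt n)$. For $T=2$ and $s\le n/7$, the minimax rate for the coefficient is

$$\frac1{\sqrt n}+\min\left\{\frac{s}{n\log(e+s^2/n)},\ \frac{s^{1/3}}{\sqrt n}\right\}.$$

For longer panels, this rate is correct up to a factor of at most $(\log n)^{1/3}$. For every fixed $T\ge2$, uniform root-$n$ estimation is possible if and only if $s=O(\sqrt n)$, and uniformly consistent estimation is possible if and only if the number of zero effects is of larger order than $n/\sqrt{\log n}$. A two-period example shows that $s=o(n)$ becomes necessary if the regressor is merely predetermined.

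Keywords: Incidental parameters, Sparsity, Dynamic panel data, Minimax lower bounds

JEL Classification: C14, C23

## 1 Introduction

A researcher with a short panel has to decide how different the units are allowed to be. If they share one intercept, pooled least squares estimates a dynamic model at the usual rate. If each has its own intercept, one can difference the data and instrument with lagged levels, as in Anderson and Hsiao (1981). These instruments may be weak (see Bun and Kleibergen (2022)). When the error variance changes over time, the coefficient may even fail to be identified at any panel length (Alvarez and Arellano, 2022; Sentana, 2024).

An intermediate position is that an unknown subset of the units has a zero fixed effect. Fan, Tang, and Shi (2018) use this idea in cross-sectional regression. Kock and Tang (2019) study high-dimensional dynamic panels with approximately sparse effects. Pua (2015) develops a lasso for fixed-$T$ panels whose regressors need not be strictly exogenous, with the dynamic model as its leading application. His theorems allow a bounded number of large effects. The number of other nonzero effects must be $o(n/(\kappa_n\gamma_n))$ for consistency and $o(\sqrt n/(\kappa_n\gamma_n))$ for asymptotic normality, where $\kappa_n$ and $\gamma_n$ bound the time averages of the regressors and the errors.

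In this paper, I ask how far any estimator can relax these conditions in the panel autoregression, with accuracy measured uniformly over the parameter space. Root-$n$ accuracy is impossible beyond $O(\sqrt n)$ nonzero effects, even with Gaussian errors. Consistency is a different matter. When the errors are independent over time and identically distributed across units, almost all effects may be nonzero and arbitrarily large. A share of zeros of larger order than $1/\sqrt{\log n}$ is necessary and sufficient. For two periods and $s\le n/7$, I also find the exact order of the minimax error. It changes form near $s=n^{3/4}$, after which it grows only as the cube root of $s$.

The closest sharp results concern cross-sections. Comminges, Collier, Ndaoud, and Tsybakov (2021) show that a Gaussian noise variance can be estimated under $s$ mean shifts at the rate $n^{-1/2}+s/(n\log(e+s^2/n))$, and more slowly if the noise law is unknown. Kotekal and Gao (2025) extend the Gaussian rate to all $s<n/2$ and find the rate for the location. Diakonikolas, Gao, Kane, Pensia, and Xie (2026) find the rate for Gaussian regression with contaminated responses. None of these rates is better than logarithmic when $s$ is proportional to $n$. In contrast, a second period yields polynomial rates for any fixed positive share of zeros, without knowledge of the error laws. I know of no earlier minimax bounds for the dynamic panel under sparsity.

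The reason for the gain is that an effect and a first-period error move the data in different directions. They can be confused only if they are nearly Gaussian, and a distribution with an atom is not. Identification from non-normality goes back to Reiersøl (1950), and I use the differencing argument behind the Darmois–Skitovich theorem (see Kagan, Linnik, and Rao (1973)). The lower bounds build on the Fourier matching of Cai and Jin (2010) and Comminges et al. (2021), and on moment matching by Gaussian quadrature as in Wu and Yang (2020).

I introduce the estimator and state the results in Section 2. Section 3 gives an example in which the regressor is only predetermined. Concluding remarks and an appendix of proofs follow.

## 2 Minimax rates for the dynamic linear model

### 2.1 Setup and notation

We observe $y_{i0},\dots,y_{iT}$, where

$$y_{it}=\rho y_{i,t-1}+\alpha_i+\epsilon_{it},\qquad i=1,\dots,n;\ t=1,\dots,T. \tag{1}$$

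Fix $T\ge2$ and $K\ge10$. I work under three assumptions:

**B1 (Errors)** The $\epsilon_{it}$ are independent over $i$ and $t$. In period $t$ they have a common law $F_t$ with mean zero, variance at least $1/K$, and fourth moment at most $K$.

**B2 (Coefficient and initial conditions)** We have $|\rho|\le1$. The $y_{i0}$ are nonrandom and $|y_{i0}|\le K\sqrt n$.

**B3 (Sparsity)** The $\alpha_i$ are nonrandom and at most $s$ of them are nonzero.

Neither the size of the effects nor their relation to the initial conditions is restricted. Let $\Theta(n,s)$ be the set of configurations $\theta$ satisfying B1–B3. The minimax error is

$$r_T(n,s)=\inf\Big\{r:\ \sup_{\theta\in\Theta(n,s)}\Pr\nolimits_\theta(|\widehat\rho-\rho|>r)\le\tfrac14\ \text{ for some estimator }\widehat\rho\Big\}.$$

Write $L=\log(e+s^2/n)$ and $q=1-s/n$. Positive constants $c$ and $C$ depend only on $K$ and $T$ and may change from line to line. I take $n$ sufficiently large, and all $O_p$ statements are uniform over $s$ and $\Theta(n,s)$.

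### 2.2 Estimation

The estimator uses only $y_{i0}$, $y_{i1}$, and $y_{i2}$. I remove the initial conditions by comparing neighbors, a device borrowed from Yatchew (1997). Sort the units by $y_{i0}$, form $N=\lfloor n/m\rfloor$ consecutive blocks of size $m\ge2$, and drop the remainder. Let $\operatorname{Ave}$ be the average over ordered pairs $i\ne j$ in the same block. Define

$$\widehat\phi(u,w)=\operatorname{Ave}\cos\big(u(y_{i1}-y_{j1})+w(y_{i2}-y_{j2})\big).$$

If the initial conditions were constant within blocks, the expectation of $\widehat\phi$ would be

$$\phi_\theta(u,w)=g\big(u+(1+\rho)w\big)\,f_1(u+\rho w)\,f_2(w), \tag{2}$$

where $g(u)=\operatorname{Ave}\cos(u(\alpha_i-\alpha_j))$ and $f_t(u)=|\mathbb E e^{\mathrm iu\epsilon_{it}}|^2$. All three factors are real, even characteristic functions. Put $\|\phi\|=\sup_{\omega\in\mathbb R^2}(1+|\omega|)^{-2}|\phi(\omega)|$. The estimator $\widehat\rho_m$ is defined as follows:

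1. If $\max_i|y_{i1}|\ge n$, take a unit attaining the maximum and report $(y_{i2}-y_{i1})/(y_{i1}-y_{i0})$.
2. Otherwise, report the coefficient of a $\widehat\theta\in\Theta(n,s)$, with the observed initial conditions, that minimizes $\|\widehat\phi-\phi_\theta\|$ to within $1/n$.

The functions (2) form a separable set in this norm, so $\widehat\theta$ can be chosen measurably. The first lemma controls the sampling error. Its proof, like the others in this section, is in the appendix.

**Lemma 1** (Sampling error)**.** *Assume B1, B2, and $\max_i|\alpha_i|\le2n$. Let $p_*$ be the share of blocks containing two effects that differ by more than one. Then*

$$\|\widehat\phi-\phi_\theta\|=O_p\left(\frac m{\sqrt n}+\sqrt{\frac{1+p_*\log n}{N}}\right).$$

Next, I describe what happens when two configurations fit about equally well. By B1, each $f_t$ is Lipschitz, $f_t(u)\ge1-Cu^2$, and $f_t''(u)\le-2/K+8Ku^2$. Hence there is $h_0\in(0,1]$, depending only on $K$, such that $f_t\ge1/2$ and $-C\le(\log f_t)''\le-c$ on $[-8h_0,8h_0]$. In particular,

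$$c(b^2-a^2)\le\log f_t(a)-\log f_t(b)\le C(b^2-a^2),\qquad 0\le a\le b\le8h_0. \tag{3}$$

Tildes will mark objects that belong to a second configuration $\widetilde\theta$.

**Lemma 2** (Nearly equivalent configurations)**.** *There is $d_0>0$, depending only on $K$, with the following property. Let $\theta$ and $\widetilde\theta$ satisfy B1 and B2, with $\|\phi_\theta-\phi_{\widetilde\theta}\|\le d\le d_0$ and $\delta=\rho-\widetilde\rho>0$. Then:*

*(a) $\delta\le1-c$.*

*(b) $1-\widetilde g(t_0)\ge c\delta-Cd$ for some $t_0\in(0,3h_0]$.*

*(c) Both $1-g(t)$ and $1-\widetilde g(t)$ are at most $C(t^2/\delta^2+d)$ for $|t|\le\delta h_0$.*

*(d) Suppose that $g,f_1,\widetilde g,\widetilde f_1\ge\tau>0$ on $[-U,U]$, and let $0<h\le\min\{h_0,U/8\}$. For each of these four functions $f$, there is a real number $v_f$ such that*

$$\sup_{|u|\le U-4h}\big|\log f(u)+v_fu^2\big|\le C\,\frac{(1+U)^6}{h^4\tau^2}\,\frac d\delta .$$

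The lemma explains the cube root. By (b), the configuration with the smaller coefficient needs effects whose dispersion is at least of order $\delta$. If only a small share $p$ of the effects is nonzero, they then depart from normality by at least a multiple of $\delta^2/p$. By (d), that departure is at most of order $d/\delta$. The appendix turns this comparison into $\delta\le Cd+C(pd)^{1/3}$.

### 2.3 Lower bounds

A Gaussian random walk with geometrically declining innovation variances has the same law as a stable autoregression with Gaussian effects. This is the identification failure discussed by Alvarez and Arellano (2022) and Sentana (2024). The next lemma says how well two sparse distributions of effects must imitate it.

**Lemma 3** (Comparison of two mixtures)**.** *There is $\beta\in(0,1)$, depending only on $T$, with the following property. Let $G_0$ and $G_1$ be probability laws with entire moment generating functions $M_0$ and $M_1$. Suppose that $G_0(\{0\})\ge1/2$ and that $n$ independent draws from either law contain at most $s$ nonzero values with probability at least $0.9$. Let $0<v\le\beta$. Let $\lambda\in[0,\beta]$ if $T=2$, and let $\lambda=0$ otherwise. Define*

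$$D(\xi)=M_1(\xi)e^{-v\xi^2/2}-M_0(\xi),\qquad J(\xi)=M_0'(\xi)-\lambda\xi M_0(\xi).$$

*If $|D(\xi)|+v|J(\xi)|\le\beta n^{-1/2}e^{\beta|\xi|^2}$ for all $\xi\in\mathbb C$, then $r_T(n,s)\ge v/4$.*

Here $D$ measures how well $G_1$ imitates $G_0$ plus Gaussian noise. The term $J$ accounts for the change in the direction of the effects when $\rho$ changes. It has no counterpart in a one-dimensional location model.

### 2.4 Main results

**Theorem 1** (Minimax rate)**.** *Assume B1–B3 and $0\le s\le n/7$. Define*

$$R(n,s)=\frac1{\sqrt n}+\min\left\{\frac s{nL},\ \frac{s^{1/3}}{\sqrt n}\right\}.$$

*For every fixed $T\ge2$, we have $\widehat\rho_2-\rho=O_p(R(n,s))$, and hence $r_T(n,s)\le CR(n,s)$. Conversely, $r_2(n,s)\ge cR(n,s)$, and for $T\ge3$,*

$$r_T(n,s)\ge\frac c{\sqrt n}+c\min\left\{\frac s{nL},\ \frac{(s/L)^{1/3}}{\sqrt n}\right\}.$$

For $T=2$, the theorem gives three regimes:

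| Number of nonzero effects | Order of the minimax error |
|---|---|
| $s\le\sqrt n$ | $n^{-1/2}$ |
| $\sqrt n\le s\le n^{3/4}(\log n)^{3/2}$ | $s/(nL)$ |
| $n^{3/4}(\log n)^{3/2}\le s\le n/7$ | $s^{1/3}n^{-1/2}$ |

A small fixed share of nonzero effects therefore gives the rate $n^{-1/6}$. For $T\ge3$, the bounds match when $s\le n^{3/4}L$ and otherwise differ by at most a factor of order $(\log n)^{1/3}$. Since $r_T$ is nondecreasing in $s$, uniform root-$n$ estimation is possible if and only if $s=O(\sqrt n)$, for every fixed $T\ge2$.

The next theorem covers all values of $s$.

**Theorem 2** (Threshold for consistency)**.** *Assume B1–B3, fix $T\ge2$, and let $0\le s\le n$. With $m=\lceil n^{1/4}\rceil$, we have $\widehat\rho_m-\rho=O_p(n^{-cq^2})$. Moreover,*

$$c\,n^{-6q^2}\le r_T(n,s)\le C\,n^{-cq^2}.$$

*In particular, a uniformly consistent estimator exists if and only if $q\sqrt{\log n}\to\infty$.*

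The lower bounds in both theorems use Gaussian errors, $y_{i0}=0$, and effects that are $O(\sqrt{\log n})$ with probability tending to one. They are not caused by heavy tails or by large effects. They also apply to every larger model, including models with additional regressors or with the weaker exogeneity conditions of Pua (2015).

## 3 What predeterminedness alone allows

Assumption B1 is stronger than predeterminedness. The following example shows that the gains in Section 2 depend on the difference.

**Proposition 1** (Predetermined regressor)**.** *Let $T=2$. Replace B1 by the conditions that units are independent, $|\epsilon_{it}|\le2$, $\operatorname{Var}(\epsilon_{it})\ge3/4$, and $\mathbb E(\epsilon_{it}\mid y_{i0},\dots,y_{i,t-1})=0$. Then the minimax error is at least $s/(80n)$.*

To see this, put $p=s/(10n)$ and $y_{i0}=0$, and let $y_{i1},y_{i2}\in\{-1,1\}$. Consider two designs:

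1. Set $\rho=0$. Draw $\alpha_i$ equal to $0$ with probability $1-p$ and to $\pm1/2$ with probability $p/2$ each. Given $\alpha_i$, the two outcomes are independent with mean $\alpha_i$.
2. Set $\rho=p/4$ and $\alpha_i=0$. The first outcome is a fair sign, and the second has conditional mean $\rho y_{i1}$.

Given the effects, both designs satisfy the conditions on the errors. Both have $\mathbb Ey_{i1}=\mathbb Ey_{i2}=0$ and $\mathbb Ey_{i1}y_{i2}=p/4$, so the data have the same law. By Markov's inequality, B3 fails in the first design with probability at most $1/10$. A minimax error below $p/8$ would give a test between identical laws whose two error probabilities sum to at most $0.6$, which is impossible.

With bounded $\kappa_n$ and $\gamma_n$, the consistency condition of Pua (2015) reads $s=o(n)$. As a condition for uniform consistency in two periods, it cannot be weakened under predeterminedness alone.

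## 4 Concluding remarks

Under B1–B3, root-$n$ estimation tolerates $O(\sqrt n)$ nonzero effects and no more, whatever their size. Consistency requires only a share of zero effects of larger order than $1/\sqrt{\log n}$.

The estimator shows what is attainable but is not a practical algorithm. It uses $s$ and $K$ and involves a nonconvex search. I have not closed the logarithmic gap for $T\ge3$ or determined the best constants in the exponents of Theorem 2. Upper bounds for models with additional regressors also remain open.

## A Proofs of the main results

Write $\Delta_t\Lambda(x)=\Lambda(x+t)-\Lambda(x)$.

### A.1 Proof of Lemma 1

The within-block ranges of $y_{i0}$ sum to at most $2K\sqrt n$. Setting every $y_{i0}$ to zero in (1), while keeping the blocks, therefore changes $\widehat\phi$ by at most $C\sqrt n/N\le Cm/\sqrt n$ in norm. After this change, $\widehat\phi-\phi_\theta=N^{-1}\sum_bZ_b$, where the block terms are independent, centered, and bounded by 2.

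Let $Z$ be the contribution of the blocks whose effects differ by at most one. In these blocks, the differences $y_{it}-y_{jt}$ have bounded fourth moments. Hence $Z$, $\partial_uZ$, $\partial_wZ$, and $\partial_u\partial_wZ$ have second moments at most $C/N$ at every point. On a unit square $Q$, the fundamental theorem of calculus in each coordinate gives

$$\sup_QZ^2\le C\int_Q\big\{Z^2+(\partial_uZ)^2+(\partial_wZ)^2+(\partial_u\partial_wZ)^2\big\}.$$

The weights $(1+|\omega|)^{-4}$ are summable over a tiling by unit squares, so $\mathbb E\|Z\|^2\le C/N$.

For the other $p_*N$ blocks, frequencies $|\omega|>n$ contribute at most $2/n^2$ to the norm. Cover $|\omega|\le n$ by a net with mesh $n^{-3}$ and $O(n^8)$ points. Hoeffding's inequality and a union bound give $O_p(\sqrt{p_*\log n/N})$ on the net. The Lipschitz constant of this contribution has expectation $O(n)$, so leaving the net costs $O_p(n^{-2})$. ∎

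### A.2 Proof of Lemma 2

Substitute $x=u+\widetilde\rho w$ in (2). For $|w|\le1$,

$$g(x+(1+\delta)w)f_1(x+\delta w)f_2(w)=\widetilde g(x+w)\widetilde f_1(x)\widetilde f_2(w)+O\big(d(1+|x|)^2\big). \tag{4}$$

At $x=-(1+\delta)w$, this reads

$$f_1(w)f_2(w)=\widetilde g(\delta w)\widetilde f_1((1+\delta)w)\widetilde f_2(w)+O(d). \tag{5}$$

For $|w|\le h_0$, the left side is at least $\max\{1/4,1-Cw^2\}$. Since $0\le\widetilde f_t\le1$, it follows for small $d_0$ that $\widetilde g(\delta w)$ is positive and at least $1-Cw^2-Cd$. Taking $x=-w$ in (4) gives the same bound for $g$. This proves (c).

Now set $w=h_0$. Evaluate (4) at $x=-(1-\delta)w$, divide by (5), and use $g\le1$:

$$\frac{\widetilde f_1((1-\delta)w)}{\widetilde f_1((1+\delta)w)}\le\frac{f_1((2\delta-1)w)}{f_1(w)}+Cd.$$

If $1/2\le\delta\le2$, then (3) bounds the left side below by $1+c$ and the right side above by $1+C\max\{1-\delta,0\}+Cd$. This proves (a) for small $d_0$.

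Next, evaluate (4) at $x=(1+\delta)w$ and divide by (5):

$$\frac{\widetilde g((2+\delta)w)}{\widetilde g(\delta w)}\le\frac{f_1((1+2\delta)w)}{f_1(w)}+Cd\le e^{-c\delta}+Cd.$$

Since $0<\widetilde g(\delta w)\le1$, (b) holds with $t_0=(2+\delta)h_0$.

For (d), put $\psi=\log g$, $\ell=\log f_1$, and $d_1=(1+U)^2\tau^{-2}d$. When $|w|\le h_0$ and $|x|+2|w|\le U$, both products in (4) are at least $\tau^2/2$. Therefore

$$\psi(x+(1+\delta)w)+\ell(x+\delta w)-\widetilde\psi(x+w)-\widetilde\ell(x)=\log\frac{\widetilde f_2(w)}{f_2(w)}+O(d_1). \tag{6}$$

Each term on the left has the form $\pm\Lambda(x+aw)$ with $a\in\{1+\delta,\delta,1,0\}$. Fix one term and let $a_1,a_2,a_3$ be the other slopes. By (a), one of the gaps $|a-a_j|$ equals $\delta$ and the other two are at least $c$.

Starting from the point $(y,0)$, difference (6) along the vectors $(-a_j\eta_j,\eta_j)$, $j=1,2,3$, and $(\eta_4,0)$, where $|\eta_j|\le h/4$. This removes every explicit term except the chosen one. All points involved lie in the domain of (6) if $|y|\le U-4h$. Thus

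$$|\Delta_{t_1}\Delta_{t_2}\Delta_{t_3}\Delta_{t_4}\Lambda(y)|\le Cd_1$$

whenever $|y|\le U-4h$, $|t_j|\le|a-a_j|h/4$ for $j\le3$, and $|t_4|\le h/4$.

The difference $\Delta_t$ is a sum of $M$ translates of $\Delta_{t/M}$. Applying this to each of the four factors gives

$$|\Delta_t^4\Lambda(y)|\le C(1+U)^4h^{-4}d_1/\delta\qquad\text{for }[y,y+4t]\subset[-U+4h,U-4h].$$

Whitney's (1957) theorem states that a continuous function on a compact interval is uniformly within $C\sup|\Delta_t^4\Lambda|$ of a polynomial of degree at most three, where $C$ is absolute. Since $\Lambda$ is even, the polynomial can be replaced by its even part. Since $\Lambda(0)=0$, dropping the constant term at most doubles the error. ∎

### A.3 Proof of Lemma 3

Put $\delta=v/(1+\lambda)$ and $y_{i0}=0$. Consider first an auxiliary Gaussian panel with coefficient one, error variances $(1-\delta)^{t-1}$, and $N(0,\lambda)$ effects. Let $u_t=y_t-(1-\delta)y_{t-1}$.

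If $\lambda=0$, then $u_t=\epsilon_t+\delta y_{t-1}$. For $t<t'$,

$$\operatorname{Cov}(u_t,u_{t'})=\delta(1-\delta)^{t-1}+\delta^2\operatorname{Var}(y_{t-1})=\delta .$$

If $T=2$ and $\lambda\ge0$, then $\operatorname{Cov}(u_1,u_2)=(1+\delta)\lambda+\delta$. In both cases, all covariances equal $v+\lambda$. Define $\sigma_t^2=\operatorname{Var}(u_t)-v-\lambda=1+O(\beta)$.

I compare two models with Gaussian errors and independently drawn effects:

- Model 0 has $\rho=1$, error variances $(1-\delta)^{t-1}$, and effects from $G_0$.
- Model 1 has $\rho=1-\delta$, error variances $\sigma_t^2$, and effects from $G_1$.

Both satisfy B1 and B2 for small $\beta$. In model $j$, the outcome vector of a unit is $\alpha\mathbf b_j+N(0,\Sigma_j)$, where $\mathbf b_j$ has entries $1+\rho+\dots+\rho^{t-1}$. The covariance calculation says that

$$\Sigma_0+\lambda\mathbf b_0\mathbf b_0^{\mathrm T}=\Sigma_1+(v+\lambda)\mathbf b_1\mathbf b_1^{\mathrm T}. \tag{7}$$

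Change coordinates so that $\Sigma_0=I$. Then $|\mathbf b_j|\le C$ and $|\mathbf b_0-\mathbf b_1|\le Cv$, uniformly for small $\beta$. Let $p_j$ be the density of one unit and $\varphi$ the standard normal density on $\mathbb R^T$. For $z\in\mathbb C^T$, put $\xi_j=\mathbf b_j^{\mathrm T}z$ and

$$Q(z)=\int e^{z^{\mathrm T}y-z^{\mathrm T}z/2}\,(p_0-p_1)(y)\,dy .$$

With $H(\xi)=M_0(\xi)e^{-\lambda\xi^2/2}$, equation (7) gives

$$Q(z)=e^{\lambda\xi_0^2/2}\big\{H(\xi_0)-H(\xi_1)-e^{-\lambda\xi_1^2/2}D(\xi_1)\big\}.$$

We have $H'(\xi)=e^{-\lambda\xi^2/2}J(\xi)$ and $|\xi_0-\xi_1|\le Cv|z|$. Hence, for small $\beta$,

$$|Q(z)|\le C\beta n^{-1/2}(1+|z|)e^{C\beta|z|^2}\le C\beta n^{-1/2}e^{|z|^2/4}.$$

The derivatives of $Q$ at zero are the integrals of the Hermite polynomials against $p_0-p_1$. Parseval's identity therefore gives the isometry of Bargmann (1961):

$$\int\frac{(p_0-p_1)^2}{\varphi}=\pi^{-T}\int_{\mathbb C^T}|Q(z)|^2e^{-|z|^2}dz\le\frac{C\beta^2}n .$$

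Finiteness of the middle integral justifies the identity, since the Hermite series then converges in $L^2(\varphi)$ and its product with $\varphi$ has the same Laplace transform as $p_0-p_1$.

Because $p_0\ge\varphi/2$, the $\chi^2$ divergence for one unit is at most $C\beta^2/n$. For small $\beta$, the two laws of the whole sample are within $1/4$ in total variation. If $r_T(n,s)<\delta/2$, rounding an estimator to the nearer of $1$ and $1-\delta$ gives a test that errs with probability at most $1/4+1/10$ under each model. The sum of these probabilities is below $3/4$, a contradiction. Thus $r_T(n,s)\ge\delta/2\ge v/4$. ∎

### A.4 Proof of Theorem 1

**Very large effects.** With probability at least $1-2K/n$, all errors in the first two periods are at most $\sqrt n$ in absolute value. On this event, Step 1 of the estimator has error

$$\frac{|\epsilon_{i2}-\epsilon_{i1}|}{|y_{i1}-y_{i0}|}\le\frac4{\sqrt n}$$

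whenever it is used, and it is used if $\max_i|\alpha_i|>2n$. For both theorems, it therefore suffices to analyze Step 2 when $\max_i|\alpha_i|\le2n$. In that step,

$$\|\phi_{\widehat\theta}-\phi_\theta\|\le2\|\widehat\phi-\phi_\theta\|+1/n. \tag{8}$$

Now let $m=2$ and $p=s/N$, so that $p\le0.3$. Take $\theta,\widetilde\theta\in\Theta(n,s)$ as in Lemma 2 and put $\zeta=d/\delta$. Each of $g$ and $\widetilde g$ is the characteristic function of a variable $X$ with $\Pr(X\ne0)\le p$. In particular, $g,\widetilde g\ge1-2p\ge0.4$.

**The cube-root bound.** Apply Lemma 2(d) with $U=8h_0$, $h=h_0/2$, and $\tau=0.4$. It gives $|g(2t)-g(t)^4|\le C\zeta$ for $0\le t\le3h_0$. By the Cauchy–Schwarz inequality,

$$(1-g(t))^2\le p\,\mathbb E(1-\cos tX)^2=\frac p2\{3-4g(t)+g(2t)\}\le3p(1-g(t))^2+Cp\zeta .$$

The last step uses $3-4x+x^4=(1-x)^2(x^2+2x+3)$. Since $3p\le0.9$,

$$(1-g(t))^2\le Cp\zeta,\qquad0\le t\le3h_0,$$

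and the same holds for $\widetilde g$. Combining this with Lemma 2(b) yields

$$\delta\le Cd+C(pd)^{1/3}. \tag{9}$$

Also, $\int_0^{h_0}(1-g(t))\,dt\ge c\Pr(|X|>1)=cp_*$. So the value of $p_*$ for either configuration satisfies

$$\delta p_*^2\le Cd. \tag{10}$$

**The logarithmic bound.** I claim that

$$\delta\le Cd+\frac{Cp}{\log(e+p/d)}. \tag{11}$$

We may assume that $\zeta$ is below a small constant, since otherwise $\delta\le Cd$. Set $\tau=h=\zeta^{1/20}$. Let $U$ be the largest number not exceeding $1/\tau$ such that $f_1,\widetilde f_1\ge\tau$ on $[-U,U]$. Then $U\ge8h_0$, and the error in Lemma 2(d) is at most $C\tau^8$. Evaluating at $h_0$ and using (3) shows that $v_{f_1}\ge c$.

If $U=1/\tau$, we would have $\log f_1(U/2)\le1-c\tau^{-2}<\log\tau$, which is impossible. So $f_1$ or $\widetilde f_1$ equals $\tau$ at $U$. In either case, (4) with $w=0$ gives $f_1(U)\le C\tau$. By Lipschitz continuity, $f_1\le C\tau$ on $[U-3h,U]$.

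Put $V=U-2h$. Subtract (6) at $w=0$ from (6) at $w=h$. For $|x|\le V$,

$$\Delta_{(1+\delta)h}\psi(x)+\Delta_{\delta h}\ell(x)-\Delta_h\widetilde\psi(x)=\text{constant}+O(d_1).$$

Integrate against $\operatorname{sgn}(x)$ over $[-V,V]$. The constant disappears, and for any even $\Lambda$,

$$\int_{-V}^V\operatorname{sgn}(x)\Delta_t\Lambda(x)\,dx=\int_{V-t}^{V+t}\Lambda-\int_{-t}^t\Lambda .$$

Since $|\psi|,|\widetilde\psi|\le Cp$, their contributions are $O(ph)$. The contribution of $\ell$ is at most $2\delta h\log(C\tau)$. Finally, $Vd_1/h\le C\delta\tau^{14}$. It follows that $\delta\log(\delta/d)\le Cp$, which implies (11).

**Completing the upper bound.** Apply (9)–(11) to the true and fitted configurations, labeled in the order of their coefficients. If $p_*\le1/\log n$, Lemma 1 and (8) allow $d=O_p(n^{-1/2})$, and (9) and (11) give the result. If $p_*>1/\log n$, then $d=O_p(\sqrt{\log n/n})$, and (10) gives $\delta=O_p(n^{-1/2}(\log n)^{5/2})$. This is $o_p(R(n,s))$ because $s\ge p_*N\ge n/(3\log n)$.

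**The lower bound.** Write $\mathbf 1_0$ for the unit mass at zero. Lemma 3 with $G_0=G_1=\mathbf 1_0$, $\lambda=0$, and $v=\beta^2n^{-1/2}$ gives $r_T\ge cn^{-1/2}$.

For the other term, let $s\ge1$ and redefine $p=s/(20n)$ and $U^2=8L/\beta$. For a small constant $c_0\le1/2$, set

$$v=\begin{cases}c_0\min\{p/U^2,\ (p/\sqrt n)^{1/3}\}&\text{if }T=2,\\ c_0\min\{p/U^2,\ (p/(U^2\sqrt n))^{1/3}\}&\text{if }T\ge3,\end{cases}\qquad \kappa=\frac{v^2}p .$$

It suffices to verify Lemma 3 for this $v$. The constants $C$ below do not depend on $c_0$.

The sparse law $\Gamma=(1-p)\mathbf 1_0+pN(0,v/p)$ has variance $v$. Its discrepancy from $N(0,v)$ is described by

$$S(z)=1-e^{-vz^2/2}\big(1-p+pe^{vz^2/(2p)}\big).$$

The function $S$ is even and its terms of order zero and two vanish. Taylor's formula gives $|S(z)|\le\kappa|z|^4e^{v|z|^2/(2p)}$. I cancel this discrepancy with a signed measure at the scale $1/U$.

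Let $Z$ and $Z'$ be independent standard normal variables, and define $\bar S(t)=\mathbb ES(-\mathrm it+Z/\sqrt\beta)$. Since $v/p\le c_0/U^2\le\beta/16$, this function is entire, even, and real on the real line, with

$$|\bar S(t)|\le C\kappa(1+|t|)^4e^{v|t|^2/p}. \tag{12}$$

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Define the real, even function

$$\mu(x)=\frac{e^{-x^2/(2\beta)}}{2\pi}\int\bar S(t)\chi(t/U)e^{\mathrm itx}dt .$$

By (12), $|\bar S|\le C\kappa U^4$ on the complex disc $|t|\le3U$. Cauchy's estimates and six integrations by parts give $|\mu(x)|\le C\kappa U^5(1+U|x|)^{-6}e^{-x^2/(2\beta)}$. Consequently,

$$\int|x|^je^{|\xi x|}|\mu(x)|\,dx\le C\kappa U^{4-j}e^{\beta|\xi|^2/2},\qquad j=0,2,4. \tag{13}$$

Next, Fubini's theorem gives

$$\int e^{\xi x}\mu(x)\,dx=\sqrt{\frac\beta{2\pi}}\int\bar S(t)\chi(t/U)e^{-\beta(t-\mathrm i\xi)^2/2}dt .$$

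Without the cutoff, a shift of contour turns the right side into $\mathbb ES(\xi+(Z-\mathrm iZ')/\sqrt\beta)$. This equals $S(\xi)$ by rotation invariance and the mean value property. Using (12) and $\operatorname{Re}(t-\mathrm i\xi)^2\ge t^2/2-|\xi|^2$ on $|t|>U$, we find that the remainder $\varrho(\xi)=\int e^{\xi x}\mu(x)\,dx-S(\xi)$ satisfies

$$|\varrho(\xi)|\le C\kappa e^{-\beta U^2/8}e^{\beta|\xi|^2/2}\le Cc_0^2n^{-1/2}e^{\beta|\xi|^2/2}. \tag{14}$$

The last step uses $\kappa\le c_0^2p$ and $e^{-L}\le\sqrt n/s$.

Let $\mu_+$ and $\mu_-$ be the positive and negative parts of $\mu(x)\,dx$, with masses $w_+$ and $w_-$. By (13), $w_\pm\le Cc_0^2p\le p$ for small $c_0$. Define

$$G_0=\frac{\mathbf 1_0+\mu_-}{1+w_-},\qquad G_1=\frac{\Gamma+\mu_+*N(0,v)}{1+w_+}.$$

Each law puts mass at most $2p=s/(10n)$ away from zero. The sparsity requirement of Lemma 3 follows from Markov's inequality. Since $w_+-w_-=\varrho(0)$, direct substitution gives

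$$D(\xi)=\frac{\varrho(\xi)-\varrho(0)M_0(\xi)}{1+w_+}.$$

By (13) and (14), $|D(\xi)|\le Cc_0^2n^{-1/2}e^{\beta|\xi|^2}$.

It remains to bound $J$. If $T\ge3$, then $J(\xi)=\int x\sinh(\xi x)\,dG_0$, and (13) gives $|J(\xi)|\le C\kappa U^2e^{\beta|\xi|^2}$. If $T=2$, choose $\lambda=\int x^2dG_0\le C\kappa U^2\le Cc_0^2$. Then

$$J(\xi)=\int x(\sinh\xi x-\xi x)\,dG_0-\lambda\xi\int(\cosh\xi x-1)\,dG_0 .$$

By (13) and $\kappa U^4\le1$, we have $|J(\xi)|\le C(\kappa+\kappa^2U^4)|\xi|^3e^{\beta|\xi|^2/2}\le C\kappa e^{\beta|\xi|^2}$.

In both cases, the choice of $v$ gives $v|J(\xi)|\le Cc_0^3n^{-1/2}e^{\beta|\xi|^2}$. Lemma 3 applies once $c_0$ is small enough. ∎

### A.5 Proof of Theorem 2

For the upper bound, let $m=\lceil n^{1/4}\rceil$ and $\tau=n^{-1/500}$. By the first paragraph of A.4, Lemma 1, and (8), it suffices to consider two configurations in $\Theta(n,s)$ that satisfy Lemma 2 with $d=n^{-1/5}=\tau^{100}$. If $\delta<\tau$, the required bound holds. So assume $\delta\ge\tau$.

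**A long interval of approximate normality.** Put $h=\tau^3$. By (3) and Lemma 2(c), the functions $g,f_1,\widetilde g,\widetilde f_1$ are at least $1/2$ on $[-c\tau,c\tau]$. A real characteristic function satisfies $|f(u+t)-f(u)|^2\le2(1-f(t))$. Hence each of the four varies by at most $C\tau^2$ over any interval of length $4h$.

Let $U$ be the largest number not exceeding $1/\tau$ such that all four are at least $\tau$ on $[-U,U]$. Put $U'=U-4h$. Lemma 2(d) holds on $[-U',U']$ with error $C\tau^{79}$. Evaluate it at a small constant multiple of $\tau$. By (3), $v_{f_1}$ and $v_{\widetilde f_1}$ lie in $[c,C]$. By (6) with $w=0$,

$$v_g+v_{f_1}=v_{\widetilde g}+v_{\widetilde f_1}+o(1).$$

Write $v=v_{\widetilde g}$. Since $\widetilde g\le1$, we have $v\ge-o(1)$, so all four coefficients are at most $C(2+v)$.

As in A.4, $v_{f_1}\ge c$ forces $U<1/\tau$. One of the four functions thus equals $\tau$ at $U$ and is at most $2\tau$ at $U'$. It follows that $(2+v)U'^2\ge c\log n$.

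If $v\le1$, then $U'\ge3h_0$, and Lemma 2(b) gives $v\ge c\delta$. The same bound is trivial if $v>1$. Hence $vU'^2\ge c_1\delta\log n$ for some constant $c_1\in(0,1]$. The characteristic function $G(t)=\widetilde g(t/\sqrt v)$ therefore satisfies

$$|G(t)-e^{-t^2}|\le\tau\qquad\text{for }|t|\le W:=\sqrt{c_1\delta\log n}. \tag{15}$$

**Extrapolation.** I claim that (15) implies, for every $t\ge W$ and integer $k\ge1$,

$$|G(t)-e^{-t^2}|\le\tau\left(\frac{2et}W\right)^{2k}+\frac{2t^{2k}}{k!}. \tag{16}$$

Let $X$ have characteristic function $G$ and let $Z\sim N(0,2)$. Put $M=\lceil tk/W\rceil$, so that $k\le M\le2tk/W$, and define $Y(x)=2-2\cos(tx/M)$. If $P$ is the Chebyshev polynomial of degree $M$, then $\cos(tx)=P(1-Y(x)/2)$. For $j\le M$, the classical formula for its derivatives is

$$\max_{[-1,1]}|P^{(j)}|=P^{(j)}(1)=\prod_{l=0}^{j-1}\frac{M^2-l^2}{2l+1}.$$

Taylor's theorem then gives

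$$\Big|\cos(tx)-\sum_{j<k}(-1)^ja_jY(x)^j\Big|\le a_kY(x)^k,\qquad 0\le a_j=\frac{P^{(j)}(1)}{2^jj!}\le\frac{M^{2j}}{(2j)!}.$$

For $j\le k$, the function $Y^j$ is a trigonometric polynomial with frequencies in $[-W,W]$ and absolute coefficients summing to $4^j$. By (15), $|\mathbb EY(X)^j-\mathbb EY(Z)^j|\le4^j\tau$. Also, $\mathbb EY(Z)^k\le(t/M)^{2k}(2k)!/k!$. Therefore

$$|G(t)-e^{-t^2}|\le\tau\sum_{j\le k}\frac{(2M)^{2j}}{(2j)!}+\frac{2t^{2k}}{k!}.$$

The sum is at most $(M/k)^{2k}e^{2k}$, which proves (16).

Now set $C_1=4e/c_1$ and $k=\lfloor\log(1/\tau)/\log(C_1/\delta)\rfloor$, so that $k\le\log(1/\tau)\le\log n$. Suppose $k\ge1$ and put $t_k=\sqrt k/3$. For $W\le t\le t_k$, the first term in (16) is at most $\tau(C_1/\delta)^ke^{-k}\le e^{-k}$, and the second is at most $2e^{-k}$. Together with (15),

$$G(t)\le e^{-t^2}+3e^{-k}\qquad\text{for }|t|\le t_k. \tag{17}$$

**Counting the zeros.** Let $\varphi_b(t)$ be the average of $\exp(\mathrm it\widetilde\alpha_i/\sqrt v)$ over block $b$, and let $\bar\varphi=N^{-1}\sum_b\varphi_b$. Then

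$$|\bar\varphi(t)|^2\le\frac1N\sum_b|\varphi_b(t)|^2=\frac1m+\Big(1-\frac1m\Big)G(t).$$

The function $x\mapsto t_k^{-1}\int_{-t_k}^{t_k}(1-|t|/t_k)e^{\mathrm itx}dt$ is nonnegative and equals one at zero. The share of zero effects among the retained units is at least $q-m/n$. By (17),

$$q-\frac mn\le\frac1{t_k}\int_{-t_k}^{t_k}|\bar\varphi(t)|\,dt\le C\big(m^{-1/2}+k^{-1/2}+e^{-k/2}\big)\le\frac C{\sqrt k}.$$

Thus $q^2\le C/(k+1)$, which also holds when $k=0$. By the definition of $k$, this gives $\log(C_1/\delta)\ge cq^2\log n$, that is, $\delta\le C_1n^{-cq^2}$.

**The lower bound.** I use three standard properties of the $(2k+1)$-point Gauss–Hermite rule, viewed as a symmetric probability law:

- It matches the moments of $N(0,1)$ through order $4k+1$.
- Its higher even moments do not exceed those of $N(0,1)$, by the quadrature remainder formula.
- Its mass at zero is $q_k=\prod_{j=1}^k2j/(2j+1)\ge(2k+1)^{-1/2}$.

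Put $v=\beta^2n^{-1/(4k+2)}$. Let $G_1$ be this law scaled by $\sqrt v$, and take $G_0=\mathbf 1_0$ and $\lambda=0$. Then $J=0$ and

$$|D(\xi)|\le e^{v|\xi|^2/2}\sum_{j\ge2k+1}\frac{(v|\xi|^2/2)^j}{j!}\le(v/\beta)^{2k+1}e^{\beta|\xi|^2}\le\beta n^{-1/2}e^{\beta|\xi|^2}.$$

If $q>1/2$, take $k=0$. All effects are then zero, and Lemma 3 gives $r_T\ge cn^{-1/2}\ge cn^{-6q^2}$.

Otherwise, take the largest integer $k\le\log n$ with $4q^2(2k+1)\le1$. Then $q_k\ge2q$ and $nq_k\ge n/\sqrt{2\log n+1}$. By Chebyshev's inequality, $n$ draws from $G_1$ contain at least $qn$ zeros with probability at least $0.9$. Lemma 3 gives $r_T\ge cn^{-1/(4k+2)}$. If $k=\lfloor\log n\rfloor$, this is bounded below by a positive constant. If not, maximality gives $4k+2\ge\frac23(2k+3)>1/(6q^2)$. In both cases, $r_T(n,s)\ge cn^{-6q^2}$.

Finally, if $q^2\log n\to\infty$, the upper bound shows that $\widehat\rho_m$ is uniformly consistent. If $q^2\log n$ is bounded along a subsequence, the lower bound keeps $r_T$ away from zero along it. ∎
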